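# Avoiding Exponential Error Growth in Gradual Domain Adaptation via Robust Pseudo-Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradual domain adaptation, a source classifier must be carried to a distant target using only unlabeled samples from $T$ slowly shifting domains. Kumar, Ma and Liang (2020) proved an error bound for self-training that is exponential in $T$, and showed that this growth really occurs. They left open whether another algorithm could avoid it under the same assumptions. We show that the optimal growth is linear. Our algorithm pseudo-labels each domain, demands adversarial robustness on it, and chooses all $T$ classifiers jointly. We also determine, up to logarithmic factors, how many unlabeled samples per domain are needed for error $\varepsilon$. With margin $1/R$ and second moment $B^2$, the answer is $(RB)^2T/\varepsilon^2+(RB)^{4/3}(T/\varepsilon)^{5/3}$. For inputs of norm at most $B$, it is $(RB)^2T/\varepsilon$. The lower bounds apply to all learners, even when every domain is separable, provided that $T$ and the effective radius of the data are at least polylogarithmic.

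## 1 Introduction

Data distributions often drift a little at a time while new labels remain scarce. Gradual domain adaptation asks whether unlabeled data collected along the way suffice to follow the drift. The basic guarantee is due to Kumar et al. (2020). They assume that every domain has a linear classifier of norm at most $R$ and ramp loss at most $\alpha^*$, that each class moves by at most $\rho<1/R$ per step, and that the inputs have second moment at most $B^2$. Starting from loss $\alpha_0\ge\alpha^*$, self-training on $n$ points per domain ends, with probability $1-\delta$, at loss at most

$$
\Big(\frac{2}{1-\rho R}\Big)^{T+1}\Big(\alpha_0+\frac{4RB+\sqrt{2\log(2T/\delta)}}{\sqrt n}\Big). \tag{1}
$$

This is informative only if $\alpha_0$ is exponentially small and $n$ is exponentially large. Kumar et al. gave an example in which the loss of self-training does grow exponentially. They concluded that a sub-exponential bound requires either more assumptions or another algorithm. To our knowledge, the existence of such an algorithm has remained open.

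**Our contributions.** We give such an algorithm and prove that it is optimal up to logarithmic factors.

The starting point is an idea of Deng et al. (2021): a classifier with enough margin labels a *shifted* domain correctly, and those out-of-domain pseudo-labels suffice to train an adversarially robust classifier. Their goal was robustness on the original domain. We use the robustness to absorb the next shift, and repeat. Done greedily, each repetition multiplies the error by a constant. We instead choose the whole chain of teachers and students at once, and the errors then add.

This gives three results.

- Under the assumptions of Kumar et al., the error grows linearly in $T$ (Theorem 1).
- With unlimited unlabeled data, the minimax error is of order $\min\{1,\alpha_0+T\rho R\alpha^*\}$ (Theorem 2).
- The unlabeled sample complexity is determined under every moment condition of order $q\in[2,\infty]$ (Theorem 3). For $q=2$, the case of Kumar et al., it grows as $T^{5/3}$ per domain.

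The main technical step is the sample complexity lower bound. It requires separable domains that move mass between clusters while hiding which class the mass came from.

**Related works.** Wang et al. (2022) and He et al. (2024) give bounds for gradual self-training that are linear in $T$. These contain an additive term proportional to the total Wasserstein length of the path. That term does not vanish with more data or with perfect separation, so the bounds become vacuous once the path is much longer than the margin. In Theorem 2 the path length is multiplied by $\alpha^*$. Saberi et al. (2024b) limit error propagation by constraining the domains to special families, such as Gaussian mixtures or expanding distributions. Cai et al. (2021) also rely on expansion. Shi and Liu (2023) combine adversarial training with gradual self-training, one domain at a time.

Robust training on pseudo-labels was studied by Carmon et al. (2019) and Attias et al. (2022) within one domain, and by Deng et al. (2021) and Saberi et al. (2024a) across a single shift. Optimizing over the pseudo-labels themselves goes back to transductive support vector machines (Joachims, 1999).

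Our upper bound uses standard margin tools (Bartlett, 1998; Zhang, 2002). The lower bound combines additive secret sharing with moment matching in the style of Wu and Yang (2019). The matched distributions are a version of the dual polynomial for OR (Špalek, 2008). Our use of them follows the logic of the Minsky–Papert (1969) lower bound and of bounded indistinguishability (Bogdanov et al., 2016).

## 2 Set-up

There are distributions $P_0,\dots,P_T$ on $\mathbb R^d\times\{\pm1\}$. The learner receives a source model $f_0$ and independent unlabeled samples $S_1,\dots,S_T$, where $S_t$ consists of $n$ independent inputs from $P_t$. It may output any classifier, and it is evaluated on $P_T$.

**Classifier class.** Let $\Theta_R=\{x\mapsto w^\top x+b:\|w\|\le R,\ b\in\mathbb R\}$. The ramp loss of $f$ on domain $t$ is
$$\mathcal L_t(f)=\mathbb E_{P_t}\min\{1,(1-yf(x))_+\}.$$

**Definition 1 (Classification and robust error).** The error of a classifier $h$ is $\beta(h)=P_T(h(x)\ne y)$. For an $R$-Lipschitz function $f$, let $\beta^\rho(f)=P_T(yf(x)\le\rho R)$.

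The quantity $\beta^\rho(f)$ bounds the error of $\operatorname{sgn}f$ even when an adversary may perturb each test point by $\rho$.

**Gradual shift model.** We impose three conditions.

- **(A1)** The class proportions do not change with $t$. For each class, the conditional laws under $P_{t-1}$ and $P_t$ have a coupling that moves points by at most $\rho$, where $0<\rho R<1$.
- **(A2)** We have $f_0\in\Theta_R$ and $\mathcal L_0(f_0)\le\alpha_0$. For every $t$, some $f\in\Theta_R$ has $\mathcal L_t(f)\le\alpha^*$.
- **(A3)** For every $t$, $(\mathbb E_{P_t}\|x\|^q)^{1/q}\le B$, where $q\in[2,\infty]$. For $q=\infty$ this means $\|x\|\le B$ almost surely.

**Remark 1.** With $q=2$ these are the assumptions of Kumar et al. (2020). Nothing is assumed about the shape of the classes, and the total displacement $T\rho$ may be arbitrarily large.

**Definition 2 (Sample complexity).** Let $n^*(\varepsilon)$ be the least $n$ for which some learner attains error at most $\varepsilon$, with probability at least $3/4$, on every instance of (A1)–(A3) in every dimension. The learner knows the parameters of the model. Let $\varepsilon^*=\inf\{\varepsilon:n^*(\varepsilon)<\infty\}$.

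**Notations and terminology.** Norms are Euclidean. We write
$$\kappa=1-\rho R,\qquad \gamma=\kappa/4,\qquad \tau(D)=\max_t P_t(\|x\|>D).$$
For finite $q$ we have $\tau(D)\le(B/D)^q$. For $q=\infty$ we have $\tau(D)=0$ when $D\ge B$. The constants $c,C>0$ are universal unless stated otherwise.

## 3 Theoretical Results

We first describe the algorithm and its guarantee, and then give the matching lower bounds. All proofs are in the appendix.

**Assumptions.** Conditions (A1)–(A3) are in force unless a statement says otherwise.

### 3.1 Linear error growth via robust pseudo-labeling

Fix a radius $D\ge1/R$. For a teacher $f$ and a student $f'$, define

$$
\psi_{f,f'}(x)=
\begin{cases}
\max_{y=\pm1}\min\{\,yf(x),\ yf'(x)-\rho R\,\}, & \|x\|\le 2D,\\
1, & \|x\|>2D.
\end{cases}
$$

Inside the ball, $\psi_{f,f'}(x)>0$ means that the student reproduces the teacher's pseudo-label with enough margin to withstand any perturbation of size $\rho$. Points outside the ball are ignored.

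*Joint robust self-training algorithm:* let
$$\hat\ell_t(f,f')=\frac1n\big|\{x\in S_t:\psi_{f,f'}(x)\le2\gamma\}\big|.$$
With $f_0$ fixed, compute

$$
(\hat f_1,\dots,\hat f_T)\in\operatorname*{arg\,min}_{f_1\in\mathcal N_1,\dots,f_T\in\mathcal N_T}\ \sum_{t=1}^T\hat\ell_t(f_{t-1},f_t), \tag{2}
$$

and output $\hat f_T$. Here $\mathcal N_t\subset\Theta_R$ is the finite set that Lemma 2 constructs from $S_t\cup S_{t+1}$, with $S_{T+1}=\emptyset$.

**Theorem 1 (Linear error growth).** *With probability at least $1-\delta$,*

$$
\beta^\rho(\hat f_T)\le \frac{C(\alpha_0+T\alpha^*)}{\kappa}
+\frac{CT}{n}\Big(\frac{R^2D^2\log 2n}{\kappa^2}+\log\frac{2T}{\delta}\Big)
+\tau(D)\Big(1+\frac{T\rho}{D}\Big).
$$

Greedy self-training compares each student with the best classifier for labels that are already corrupted. It therefore pays for old mistakes again at every step. In (2), the whole chain is compared just once with the chain of good classifiers from (A2).

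**Remark 2.** Problem (2) is a shortest-path problem in a graph with $T$ layers. It takes $Td\,(4n+1)^{O(R^2D^2/\kappa^2)}$ arithmetic operations. For bounded inputs and fixed $RB$ and $\kappa$, this is polynomial in $T$, $d$ and $n$.

**Nonlinear classifiers.** Linearity matters only for controlling covering numbers. The next statement covers, for example, Lipschitz networks under $\ell_\infty$ shifts.

**Proposition 1.** *Let $\mathcal F$ be a countable class of $R$-Lipschitz functions on a Polish metric space. Suppose (A1) and (A2) hold with $\mathcal F$ in place of $\Theta_R$. Suppose also that, on any $2n$ points, $\mathcal F$ has a $\gamma$-cover of size $N$ in the supremum norm. Minimize (2) over $\mathcal F^T$ without ignoring any points. Then, with probability at least $1-\delta$,*
$$\beta^\rho(\hat f_T)\le \frac{C(\alpha_0+T\alpha^*)}{\kappa}+\frac{CT\log(2NT/\delta)}{n}.$$

### 3.2 Optimal error and sample complexity

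**Linear growth is unavoidable.** No amount of unlabeled data removes the accumulation of $\alpha^*$.

**Theorem 2 (Unlimited unlabeled data).** *If $\rho R\le1/2$, $RB\ge3$ and $\alpha^*\le\alpha_0\le1/2$, then*
$$c\min\{1,\alpha_0+T\rho R\alpha^*\}\le\varepsilon^*\le C\min\{1,\alpha_0+T\rho R\alpha^*\}.$$

**Sampling error accumulates too.** Define the effective radius and its ratio to the margin by
$$
D_\varepsilon=\max\Big\{B\varepsilon^{-1/q},\ \big(B^qT\rho/\varepsilon\big)^{1/(q+1)}\Big\},\qquad \Delta=RD_\varepsilon,
$$
with $D_\varepsilon=B$ when $q=\infty$.

**Theorem 3 (Unlabeled sample complexity).** *There are $c,C>0$, depending only on $\rho R$, with the following property. If $RB\ge5$, $\varepsilon\le1/8$ and $\alpha_0+T\alpha^*\le c\varepsilon$, then*
$$n^*(\varepsilon)\le C\,\frac{T\Delta^2}{\varepsilon}\log\frac{T\Delta}{\varepsilon}.$$
*If in addition $\min\{T,\Delta\}\ge C\log^9(T\Delta)$, then*
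$$n^*(\varepsilon)\ge \frac{c}{\log^{24}(T\Delta)}\cdot\frac{T\Delta^2}{\varepsilon}.$$
*The lower bound holds even if $\alpha_0=\alpha^*=0$ and the learner knows the labeled distribution $P_0$.*

In this range, with $\rho R$ fixed and logarithms suppressed, the theorem reads

$$
n^*(\varepsilon)=
\begin{cases}
\widetilde\Theta\big((RB)^2T/\varepsilon^2+(RB)^{4/3}(T/\varepsilon)^{5/3}\big), & q=2,\\[2pt]
\widetilde\Theta\big((RB)^2T/\varepsilon\big), & q=\infty.
\end{cases}
$$

**Remark 3.** The exponent $5/3$ balances two losses. Tracking the data within radius $D$ loses mass about $R^2D^2/n$ per step. Beyond that radius there is mass at most $B^2/D^2$, and it takes about $D/\rho$ steps to replace it. Ignoring it therefore loses about $B^2\rho/D^3$ per step. The lower bound shows that no learner can improve on this balance.

## 4 Further Discussions

The exponential factor in (1) comes from committing to one domain at a time. The information in the samples supports linear error growth, and robust pseudo-labeling attains it when the chain is chosen jointly.

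Our results are statistical. The running time in Remark 2 is exponential in $R^2D^2/\kappa^2$, and we do not know whether polynomial error growth is possible in time polynomial in all parameters. We have not optimized the logarithmic factors. The sample complexity lower bound also leaves out the range where $T$ or $\Delta$ is below a polylogarithmic threshold.

# Appendix

## A Omitted Proofs

### A.1 Notation

We rescale the inputs so that $R=1$. Then $\kappa=1-\rho=4\gamma$. Gluing the couplings in (A1) gives a random trajectory $(X_0,\dots,X_T,Y)$ with
$$(X_t,Y)\sim P_t,\qquad \|X_t-X_{t-1}\|\le\rho.$$

For the lower bounds, a *world* is a random instance of the model. We use the following principle.

**Two-world principle.** Suppose two worlds have the same $f_0$ and deterministic targets. Suppose the targets have the same input marginal and opposite labels on a set of mass $2a$. If the laws of the learner's data differ by at most $1/4$ in total variation, then on some instance the learner has error at least $a$ with probability at least $3/8$.

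Indeed, the errors of any classifier on the two targets sum to at least $2a$. The probabilities of error at least $a$ in the two worlds therefore sum to at least $1-1/4$.

### A.2 Proof of Theorem 1 and Proposition 1

Write $\ell_t(f,f')=\mathbb P(\psi_{f,f'}(X_t)\le0)$.

**Lemma 1.** *For any $f_1,\dots,f_T\in\Theta_1$,*
$$\beta^\rho(f_T)\le\frac{\alpha_0}{\kappa}+\sum_{t=1}^T\ell_t(f_{t-1},f_t)+\tau(D)\Big(1+\frac{T\rho}{D}\Big).$$

*Proof.* Suppose that $Yf_0(X_0)>\rho$, and that $\|X_t\|\le2D$ and $\psi_{f_{t-1},f_t}(X_t)>0$ for all $t\ge1$. We show by induction that $Yf_t(X_t)>\rho$.

If this holds at $t-1$, then $Yf_{t-1}(X_t)>0$, because $f_{t-1}$ is 1-Lipschitz. The label that witnesses $\psi_{f_{t-1},f_t}(X_t)>0$ must therefore be $Y$. Hence $Yf_t(X_t)>\rho$.

It remains to bound the probability that one of the suppositions fails. Markov's inequality for the ramp loss gives $\mathbb P(Yf_0(X_0)\le\rho)\le\alpha_0/\kappa$. The conditions on $\psi$ contribute $\sum_t\ell_t$.

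Finally, a trajectory that starts within radius $D$ and exceeds radius $2D$ spends more than $D/\rho$ steps outside radius $D$. The expected number of such steps is at most $T\tau(D)$. Thus
$$\mathbb P\big(\max_t\|X_t\|>2D\big)\le\tau(D)+T\rho\,\tau(D)/D.\qquad\square$$

Let $\Theta'$ consist of the functions in $\Theta_1$ with $|b|\le2D+1$.

**Lemma 2.** *From any set $S$ of at most $2n$ points, one can construct a set $\mathcal N\subset\Theta'$ of size at most $N=(4n+1)^{32D^2/\gamma^2}$ such that every $f\in\Theta'$ is within $\gamma$ of some member of $\mathcal N$ on $\{x\in S:\|x\|\le2D\}$.*

*Proof.* Write $f(x)=v^\top\tilde x$, with $\tilde x=(x,2D)$ and $v=(w,b/(2D))$. On the points in question, $\|\tilde x\|^2\le8D^2$. Also $\|v\|^2\le4$, since $D\ge1$.

Start from $v'=0$. While some such point has $|(v-v')^\top\tilde x|>\gamma$, add $\pm\gamma\tilde x/(8D^2)$ to $v'$, using the sign of that inner product. Then project onto the convex parameter set of $\Theta'$.

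Each update decreases $\|v-v'\|^2$ by at least $\gamma^2/(8D^2)$. There are therefore at most $32D^2/\gamma^2$ updates. Let $\mathcal N$ contain the outcomes of all update sequences of at most this length. $\square$

**Lemma 3.** *Let $\Psi$ be a class of functions that has a $\gamma$-cover of size $N'$ on any $2n$ points. Let $\hat P$ be the empirical law of $n$ independent draws from $P$. With probability at least $1-\delta$, every $\psi\in\Psi$ satisfies*
$$P(\psi\le0)\le8\hat P(\psi\le2\gamma)+\frac{12\log(2N'/\delta)}{n}.$$

*Proof.* Put $a=12\log(2N'/\delta)\ge8$, and suppose some $\psi$ violates the inequality. By Chernoff's bound, with probability at least $1/2$, an independent second sample has at least $nP(\psi\le0)/2$ points with $\psi\le0$.

Take a cover on the union of the samples, and let $\tilde\psi$ be a member within $\gamma$ of $\psi$. Let $Z$ and $Z'$ count the points with $\tilde\psi\le\gamma$ in the first and second samples. Then $Z'>4Z+a/2$. Consequently,
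$$Z+Z'\ge a/2,\qquad Z'-Z\ge\tfrac35(Z+Z').$$

Now swap each pair of corresponding sample points independently with probability $1/2$. The cover and $Z+Z'$ stay fixed, and $Z'-Z$ becomes a sum of at most $Z+Z'$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-9a/100}$ for each member of the cover. A violation thus has probability at most $2N'e^{-9a/100}\le\delta$. $\square$

**Proof of Theorem 1.** Changing $f(x)$ and $f'(x)$ by at most $\gamma$ changes $\psi_{f,f'}(x)$ by at most $\gamma$. By Lemma 2, the class
$$\{\psi_{f,f'}:f\in\Theta'\cup\{f_0\},\ f'\in\Theta'\}$$
therefore has $\gamma$-covers of size $2N^2$. Apply Lemma 3 to each domain with confidence parameter $\delta/(2T)$, and put $\hat f_0=f_0$. With probability at least $1-\delta/2$,

$$
\sum_t\ell_t(\hat f_{t-1},\hat f_t)\le8\sum_t\hat\ell_t(\hat f_{t-1},\hat f_t)+\frac{12T\log(8TN^2/\delta)}{n}. \tag{3}
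$$

We next bound the minimum in (2). Put $f_0^*=\bar f_0=f_0$. For $t\ge1$, let $f_t^*$ be the classifier from (A2), and obtain $\bar f_t\in\Theta'$ by clipping its bias to $[-2D-1,2D+1]$. For $\|x\|\le2D$ and either label $y$,
$$y\bar f_t(x)\ge\min\{yf_t^*(x),1\}.$$

If $Yf_{t-1}^*(X_{t-1})$ and $Yf_t^*(X_t)$ both exceed $1-\gamma$, it follows that
$$\psi_{\bar f_{t-1},\bar f_t}(X_t)>1-\gamma-\rho=3\gamma.$$
Let $Z$ count the pairs $(t,x)$ with $x\in S_t$ and $\psi_{\bar f_{t-1},\bar f_t}(x)\le3\gamma$. Markov's inequality for the ramp loss gives
$$\mathbb EZ\le n(\alpha_0+2T\alpha^*)/\gamma.$$
Since $Z$ is a sum of independent indicators, $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence $Z\le2\mathbb EZ+\log(2/\delta)$ with probability at least $1-\delta/2$.

Replacing each $\bar f_t$, $t\ge1$, by its approximation in $\mathcal N_t$ gives a feasible chain whose objective is at most $Z/n$. Therefore
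$$\sum_t\hat\ell_t(\hat f_{t-1},\hat f_t)\le\frac{2(\alpha_0+2T\alpha^*)}{\gamma}+\frac{\log(2/\delta)}{n}.$$
Combining this with (3) and Lemma 1 proves the theorem. $\square$

**Proof of Proposition 1.** Without truncation, the proof of Lemma 1 uses only the Lipschitz property, and its last term disappears. Lemma 3 applies with $N'=N^2$. The chain $(f_t^*)$ is itself feasible, so the same bound on $Z$ controls the minimum. $\square$

### A.3 Proof of Theorem 2

*Upper bound.* Put $k=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. Keep every $k$-th domain and the last one. This sequence has shifts of at most $1/2$ and length $T'\le1+4T\rho$. Apply Theorem 1 to it, taking first $D$ and then $n$ large. We obtain
$$\varepsilon^*\le C(\alpha_0+T'\alpha^*)\le C'(\alpha_0+T\rho\alpha^*).$$

*Lower bound.* We work on the boundary of the square $[-2,2]^2$, where all points have norm less than $3$. The source model is $f_0(x)=(x_1+x_2)/4$. In world $\omega\in\{1,2\}$, the classifier in (A2) will be $x_\omega/2$.

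For the term $\alpha_0$, put mass $\alpha_0/2$ on each of $\pm(2,-2)$ and divide the rest equally between $\pm(2,2)$. Label by $\operatorname{sgn}x_\omega$, and let nothing move. The two-world principle gives $\varepsilon^*\ge\alpha_0/2$.

For the other term, put $g=\lceil1/\rho\rceil\le2/\rho$ and $u=\alpha^*/(16g)$. On each side, place mass $u$ at each of the $4g-1$ interior points of the grid with spacing $1/g$. Divide the rest equally between $\pm(2,2)$, so that each has mass at least $1/4$. The corner $(2,2)$ and its two sides are positive, and the remaining mass is negative.

In world $\omega$, use the two sides on which $x_\omega$ is constant. At each step, the occupied diagonal corner and every interior grid point of such a side pass mass $u'=\min\{u,1/(4T)\}$ to the next grid point, away from that corner. Interior masses stay fixed. Each diagonal corner loses $u'$ and each off-diagonal corner gains $u'$.

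The unlabeled marginals are thus identical in the two worlds. The classifier $x_\omega/2$ has zero loss at the corners, so its loss is at most $16gu=\alpha^*$. The same bound holds for $f_0$ on $P_0$. At time $T$, the worlds disagree on mass $2Tu'$. Hence
$$\varepsilon^*\ge\min\{T\rho\alpha^*/32,\ 1/4\}.$$
Taking the larger of the two lower bounds completes the proof. $\square$

### A.4 Proof of Theorem 3

For finite $q$, the definition of $D_\varepsilon$ is equivalent to

$$
(B/D_\varepsilon)^q=\varepsilon\min\{1,\ D_\varepsilon/(T\rho)\}. \tag{4}
$$

For the upper bound, apply Theorem 1 with $D=2D_\varepsilon$ and $\delta=1/4$. Its last term is at most $\varepsilon/2$ by (4), and is zero when $q=\infty$. The hypothesis on $\alpha_0+T\alpha^*$ and the stated sample size make each of the other two terms at most $\varepsilon/4$.

For the lower bound we again use a square. The domains must now be exactly separable, so every side that crosses the decision boundary needs an empty gap. We hide both the existence and the position of this gap.

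**Lemma 4.** *For every $m\ge1$ there are laws $\nu_0$ on $\{0,\dots,m^2\}$ and $\nu_1$ on $\{1,\dots,m^2\}$ whose moments of order less than $m$ agree, and $\nu_0(\{0\})\ge m^{-1/2}$.*

*Proof.* Let $Z\sim\mathrm{Bin}(2m,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $(Z-m)^2$ given that $Z-m$ is even and odd, respectively. For a polynomial $F$ of degree less than $2m$, its finite difference of order $2m$ vanishes, so $\mathbb E[(-1)^ZF(Z)]=0$. This gives the equality of moments. Also $\nu_0(\{0\})=2\binom{2m}{m}4^{-m}\ge m^{-1/2}$. $\square$

**Lemma 5 (Hidden transfer).** *For each integer $g\ge1$ there is $C_g$ such that the following holds for all integers $m\ge C_g$, with $L=4m^3+2$ and some $\Lambda\le C_gm^9$. In each world $\omega\in\{1,2\}$ there is a random sequence $Q_0,\dots,Q_\Lambda$ of labeled distributions on $[-L,L]^2$ with these properties.*

1. *$Q_0$ is uniform on $\pm(L,L)$, and $Q_\Lambda$ is uniform on all four corners. Both are labeled by $\operatorname{sgn}x_\omega$.*
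2. *Consecutive distributions have a label-preserving coupling that moves points by at most $1/g$.*
3. *For each $t$ there is a threshold $s_t\in[0,L-2]$ with $y(x_\omega-s_t)\ge2$ on the support of $Q_t$.*
4. *Fix fewer than $m$ times, with repetitions allowed. Draw the sequence, and then draw one unlabeled point independently at each of these times. The resulting laws in the two worlds differ by at most $2^{-m}$ in total variation.*

*Proof.* In world $\omega$, call a side *carrying* if $x_\omega$ is constant on it, and *cut* otherwise. Parametrize each side by its varying coordinate in $[-L,L]$. Divide it into the gaps
$$(4j-2,\,4j+2),\qquad -m^3\le j\le m^3.$$
Put $p=m^2$ and $G=28gm^5$.

We first describe one *round*. It starts with all mass at the corners, each holding at least $Gu$. It ends with all mass at the corners again, with $u$ less at each diagonal corner and $u$ more at each off-diagonal corner.

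*Hidden variables.* Each pair of parallel sides shares densities $V_0,\dots,V_{p-1}$ and shifts $\xi_1,\dots,\xi_m\in\{0,\dots,p-1\}$. Different pairs and different rounds are independent.

- On the carrying sides, the densities are i.i.d. from $\nu_1$. The shifts are uniform and independent of everything else.
- On the cut sides, the densities are i.i.d. from $\nu_0$. Let $k$ be the first index with $V_k=0$. If there is none, set $k=0$ and say that the round *fails*. The shifts are uniform subject to $\sum_i\xi_i\equiv k\pmod p$.

A round fails with probability at most $(1-m^{-1/2})^p\le e^{-m^{3/2}}$. For either pair of sides, any $m-1$ shifts are i.i.d. uniform and independent of the densities.

*Motion during a round.* There are five phases. Except for (d), they follow the same rule on all four sides.

**(a) Loading, $gL$ steps.** Put a load of mass $4gm^2u$ at the endpoint $4j-2$ of every gap $j$. Each load slides there from the nearer corner of its side.

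**(b) Shifting, $m$ stages of $4gp$ steps.** In stage $i$, all loads advance by $1/g$ per step for $4g\xi_i$ steps, and then wait. Whenever they complete an advance of $4$, the last load joins the corner at $L$. A new load is then set aside from the corner at $-L$. Thus the loads occupy their original positions at the end of every stage.

**(c) Spreading, $4g$ steps.** The load of gap $j$ sends mass $V_{j\bmod p}\,u$ to each of the $4g-1$ interior points of that gap on the grid with spacing $1/g$. Each portion moves at speed $1/g$ until it arrives. The load retains mass at least $m^2u$.

**(d) Transfer, one step.** Every interior grid point of a carrying side now holds mass at least $u$, since its densities are at least $1$. On each carrying side, the diagonal corner and every interior grid point pass mass $u$ to the next grid point toward the off-diagonal corner.

**(e) Unloading.** Reverse phases (c), (b) and (a).

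A corner supplies at most $2(m^3+1)$ loads in (a), at most $2m^3$ loads in (b), and mass $u$ in (d). The total is at most $Gu$, so no mass becomes negative. A round takes $O(gm^3)$ steps.

*Separation.* Suppose the round does not fail. The threshold is $0$ during (a). During (b), it advances with the loads on the cut sides, so it stays at the midpoint between the same two loads. It ends at
$$4\sum_i\xi_i\le4m^3=L-2.$$
This is the center of a gap whose index is $k$ modulo $p$. Since $V_k=0$, that gap remains empty in (c) and (d). In (e), the threshold retraces its path.

The carrying sides have $x_\omega=\pm L$ throughout. Hence all mass stays at distance at least $2$ from the threshold in coordinate $\omega$, and none crosses it. This gives properties 2 and 3 during the round.

*Indistinguishability.* Phase (d) changes the unlabeled marginal only at the corners, and in the same way in both worlds. At every time, the marginal is therefore the same function of the horizontal and vertical hidden variables in both worlds. This function has the form

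$$
\lambda_t+\sum_i\lambda_{t,i}(\xi_i)+\sum_jV_j\lambda'_{t,j}. \tag{5}
$$

The sums run over the variables of both pairs of sides in the current round. The signed measures $\lambda_t$ and $\lambda'_{t,j}$ are deterministic, and $\lambda_{t,i}$ depends on one shift only.

To verify (5), note that a completed stage $i$ of (b) changes the marginal only by moving the mass of $\xi_i$ loads between corners. The change during an unfinished stage depends only on its own shift. The change in (c) is linear in the densities. The same holds for the reversed phases. Formula (5) defines a probability measure even in a failed round.

Expand a tensor product of fewer than $m$ measures of the form (5), possibly from different rounds. Each term involves fewer than $m$ shifts and a monomial of degree less than $m$ in the densities. Those shifts are i.i.d. uniform and independent of the densities. By Lemma 4, the monomial has the same expectation in both worlds. The expected tensor product is thus *exactly* the same in both worlds.

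*Starting and finishing.* Starting from $Q_0$, slide mass $4^{-m}$ from each diagonal corner along its carrying side to the off-diagonal corner. This takes $2gL$ steps, with threshold $0$. During these steps the marginals are deterministic and differ between worlds by at most $2\cdot4^{-m}$ in total variation.

When each off-diagonal corner holds $v\le1/4$, run a round with $u=\min\{v/G,\ 1/4-v\}$. Since $(1+1/G)^G\ge2$, we reach $v=1/4$ within $2mG$ rounds. This proves property 1, with $\Lambda=O(g^2m^9)$.

Finally, condition each world on no round failing. The distance in property 4 is then at most
$$2m\,4^{-m}+2\cdot2mG\,e^{-m^{3/2}},$$
which is at most $2^{-m}$ for $m\ge C_g$. $\square$

**Proof of the lower bound.** We run many independent copies of Lemma 5, each on so little mass that it is rarely sampled $m$ times.

Write $D=D_\varepsilon$, which equals $\Delta$ because $R=1$. Put $g=\lceil1/\rho\rceil$ and $m=\lceil C_1\log(TD)\rceil$. Choose $C_1$, depending only on $\rho$, so that $m\ge C_g$ and $2^m\ge12TD^2$. Take $L$ and $\Lambda$ from Lemma 5, and set
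$$H=D/16,\qquad M=\lfloor H^2/L^2\rfloor,\qquad K=\lfloor T/\Lambda\rfloor,\qquad T_0=2H/\rho.$$
The hypothesis $\min\{T,D\}\ge C\log^9(TD)$ ensures that $H\ge L$, $T\ge\Lambda$ and $T_0\ge\Lambda$.

*Construction.* Inputs are $(x,z)\in\mathbb R^2\times\mathbb R^M$. Mass $1-8\varepsilon$ is divided equally between $\pm((2,2),0)$, with labels $\pm1$, and never moves. The rest is divided into $MK$ equal packets indexed by $(i,k)\in[M]\times[K]$.

During its time window $[(k-1)\Lambda,k\Lambda]$, packet $(i,k)$ has $z=He_i$. Its coordinates $x$ and its labels follow an independent copy of Lemma 5.

At time distance $r$ from its window, put $a=(1-r/T_0)_+$. The packet is then uniform on the points

$$
\big((2+a(L-2))\sigma,\ aHe_i\big), \tag{6}
$$

with label $\sigma_\omega$. Before the window, $\sigma$ ranges over $\pm(1,1)$. After it, $\sigma$ ranges over $\{\pm1\}^2$.

*Condition (A1).* Inside a window this follows from property 2. Outside it, each path in (6) has length at most $2H$ and is traversed at speed at most $2H/T_0=\rho$.

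*Condition (A2).* Let $s_{i,t}$ be the threshold of the copy running at $z=He_i$ at time $t$. Set it to $0$ at window boundaries and after the last window. Define
$$f_t(x,z)=\frac12\Big(x_\omega-\sum_{i=1}^M\frac{s_{i,t}z_i}{H}\Big).$$
Its weight vector has squared norm at most $(1+ML^2/H^2)/4\le1$. It has margin at least $1$ on the stationary mass and, by property 3, on the running copies. On the points (6),
$$yf_t\ge\tfrac12\big(2+a(L-2)-a\,s_{i,t}\big)\ge1.$$
Thus every domain has a classifier with zero ramp loss. The labeled distribution $P_0$ is deterministic and is the same in both worlds. The source model $f_0=(x_1+x_2)/4$ has zero loss on it.

*Condition (A3).* Every point has norm at most $2H$, and points with $z=0$ have norm $\sqrt8$. At any time, at most $2T_0/\Lambda+2\le4T_0/\Lambda$ of the $K$ windows are at time distance less than $T_0$. Since $K\ge T/(2\Lambda)$, the mass with $z\ne0$ is at most
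$$8\varepsilon\min\{1,\ 8T_0/T\}=8\varepsilon\min\{1,\ D/(T\rho)\}.$$
For finite $q$, this equals $8(B/D)^q$ by (4). Minkowski's inequality then bounds the $L^q$ norm of the input by
$$\sqrt8+2H\cdot8^{1/q}B/D\le\sqrt8+B/\sqrt8\le B,$$
because $B\ge5$. For $q=\infty$, all norms are at most $2H=B/8$.

*The worlds are indistinguishable.* Suppose that

$$
n\le\frac{MK}{8\varepsilon\Lambda}. \tag{7}
$$

Tell the learner which packet, if any, produced each sample. These identities have the same law in both worlds and are independent of the hidden variables. Outside the interior of its window, each packet has a deterministic input marginal that is the same in both worlds.

The number of samples from a packet in the interior of its window is binomial, with mean at most $1$ by (7). It is therefore at least $m$ with probability at most $1/m!\le2^{1-m}$. If all these counts are below $m$, property 4 applies to each packet independently. The total variation distance between the laws of the data is thus at most
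$$MK\,(2^{1-m}+2^{-m})\le3TD^2\,2^{-m}\le1/4.$$

*Conclusion.* At time $T$ all windows have ended. The two targets are deterministic and have the same input marginal. Their labels disagree on half of every packet, a total mass of $4\varepsilon$. By the two-world principle, every learner has error at least $2\varepsilon$ with probability at least $3/8$ on some instance.

No sample size satisfying (7) therefore suffices. Since $L=O(m^3)$ and $\Lambda\le C_gm^9$,
$$
n^*(\varepsilon)>\frac{MK}{8\varepsilon\Lambda}\ge\frac{TH^2}{32\,\varepsilon L^2\Lambda^2}\ge\frac{c\,T\Delta^2}{\varepsilon\log^{24}(T\Delta)}.\qquad\square
$$
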